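# Gaffke's bound for the average of unequal means, with a correction of order 1/n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,\dots,X_n$ be independent $[0,1]$-valued random variables whose means are unknown and need not be equal. Gaffke's lower confidence bound, recently shown to be valid and asymptotically efficient for a common mean, is not valid for the average of the means. We prove that it becomes valid when lowered by $2/n$, for every $n$ and every error level $\alpha\le 1/10$. For the same levels and $n>z^2$, where $z=\Phi^{-1}(1-\alpha)$, we also obtain a closed-form inequality whose leading term is the usual normal-theory margin. The order $1/n$ of the correction is optimal, and a correction of this order exists exactly when $\alpha\le1/2$. The proof rests on a refined arithmetic-geometric mean inequality.

## 1 Introduction

Hoeffding's inequality [9] does not require the summands to have the same mean. This makes it applicable to stratified samples and randomized experiments, where each observation has its own distribution and the target is the average of the means. Throughout, $X=(X_1,\dots,X_n)$ has independent coordinates with values in $[0,1]$, and

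$$p_i=\mathrm E X_i,\qquad p=\frac1n\sum_{i=1}^n p_i,\qquad \bar X=\frac1n\sum_{i=1}^nX_i,\qquad \hat s^2=\frac1n\sum_{i=1}^n(X_i-\bar X)^2 .$$

We first recall the inequality and where the unequal means enter its proof.

**Theorem 1. (Hoeffding's Inequality)** *Let $p>0$, $q=1-p$ and $0<t<q$. Then*

$$P(\bar X>p+t)\le\exp\left(-n\left[(p+t)\log\frac{p+t}{p}+(q-t)\log\frac{q-t}{q}\right]\right).\tag{1}$$

*Proof.* For $\lambda>0$, Markov's inequality, convexity and the arithmetic-geometric mean inequality give

$$e^{n\lambda(p+t)}P(\bar X>p+t)\le\prod_{i=1}^n\mathrm Ee^{\lambda X_i}\le\prod_{i=1}^n(1-p_i+p_ie^\lambda)\le(q+pe^\lambda)^n.\tag{2}$$

Optimizing over $\lambda$ gives Eq. (1). □

The last step of Eq. (2) eliminates the individual means, so Eq. (1) can be inverted into a confidence bound for $p$. Zheng [17] used the Cartwright–Field inequality [4] to show that this step leaves a surplus governed by the variance of the $p_i$'s. That variance is usually unknown when $p$ is being estimated. Moreover, Eq. (1) has two other losses. It uses the worst-case variance of the observations, and it produces the multiplier $\sqrt{2\log(1/\alpha)}$ in place of the normal quantile $\Phi^{-1}(1-\alpha)$.

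For a common mean, both losses have now been removed. Let $E_0,\dots,E_n$ be independent standard exponential variables. For $x\in[0,1]^n$, define

$$W_x=\frac{x_1E_1+\dots+x_nE_n}{E_0+E_1+\dots+E_n},\qquad G_\alpha(x)=\inf\{\theta:P(W_x\le\theta)\ge\alpha\}.$$

This is Gaffke's bound [5], which for binary data is the Clopper–Pearson bound. Vlassis and Thomas [15] proved that $G_\alpha(X)$ is a lower confidence bound for a common mean. Ming, Ramdas, Shen, Wang and Waudby-Smith [13] proved its asymptotic efficiency. Other efficient finite-sample bounds for a common mean appear in [1, 10].

For unequal means, the result of [15] bounds $\max_ip_i$ rather than $p$; see [3]. The known bounds for $p$ are less precise or less general. The inequality of Maurer and Pontil [12] uses the sample variance, but has multiplier $\sqrt{2\log(2/\alpha)}$. Bentkus's binomial comparison [2] loses a factor $e$ and does not use the sample variance. The exact results of Hoeffding [8] and of Mattner and Tasto [11] concern Bernoulli variables.

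This paper removes both losses in the setting of Theorem 1. For $\alpha\le1/10$, arbitrary differences between the means cost at most $2/n$ relative to Gaffke's bound, on every sample. The surplus identified by Zheng is essential to the argument: it cancels an error term containing the same unknown variance. Our proof does not use the theorem of [15].

## 2 The inequality for unequal means

We use the following variant of the Cartwright–Field inequality.

**Lemma 1. (Refined Arithmetic-Geometric Mean Inequality)** *If $B\ge1$ and $0<1+w_i\le B$ for all $i$, then*

$$\prod_{i=1}^n(1+w_i)\le\exp\left(\sum_{i=1}^nw_i-\frac1{2B}\sum_{i=1}^nw_i^2\right).$$

*Proof.* Sum the inequalities $w_i-\log(1+w_i)=\int_0^{w_i}\frac{w}{1+w}\,dw\ge\frac{w_i^2}{2B}$. □

**Theorem 2. (Gaffke's Bound for Unequal Means)** *Let $X_1,\dots,X_n$ be independent and $[0,1]$-valued, with average mean $p$. For every $0<\alpha\le1/10$,*

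$$P\left(G_\alpha(X)-\frac{2\,(1-G_\alpha(X))}{n}>p\right)\le\alpha.\tag{3}$$

**Theorem 3. (Closed Form)** *In the same setting, if $\Phi^{-1}(0.9)\le z<\sqrt n$, then*

$$P\left(\bar X>p+z\sqrt{\frac{\hat s^2+1/n}{n-z^2}}+\frac{z^2+6}{2(n-z\sqrt n)}\right)\le1-\Phi(z).\tag{4}$$

To prove these theorems, we place each event inside a set $R$. We then construct bounded functions $F_i(x)$, each nonincreasing in its own coordinate $x_i$, such that

$$\mathbf 1_R(x)-\alpha\le\sum_{i=1}^n(x_i-p_i)F_i(x)\qquad\text{for all }x\in[0,1]^n.\tag{5}$$

The right side has nonpositive expectation. Pointwise certificates of this type are in the spirit of Stein's method, and were developed for tests of a mean by Zhu and Duchi [18]. The product $M$ below is familiar from empirical likelihood and betting [14, 16]. The task here is to choose $F_i$ that depend on $p_1,\dots,p_n$ while $R$ depends only on their average.

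For $0<\theta<1$ and $x\in[0,1]^n$, write

$$b=1-\theta,\qquad y_i=x_i-\theta,\qquad S=\sum_{i=1}^ny_i,\qquad c=\max_iy_i,\qquad M(\lambda)=\prod_{i=1}^n(1+\lambda y_i).$$

Let $M_i$ be the same product with the $i$th factor omitted. If $S>0$, then $0<c\le b$, and we put

$$I_+=\int_0^{1/\theta}M(\lambda)\,d\lambda,\qquad I_-=\int_0^{1/c}M(-u)\,du=\int_0^\infty\prod_{i=1}^n(1-uy_i)_+\,du .$$

Define

$$R=\{x:\ S>0,\ (1-\alpha)I_-\le\alpha I_+\}.\tag{6}$$

Increasing a coordinate increases $S$ and $I_+$ and decreases $I_-$. Hence $R$ is an increasing set.

We need four lemmas. The first relates these integrals to Gaffke's bound.

**Lemma 2.** *If $S>0$, then $P(W_x\le\theta)\ge I_-/(I_-+I_+)$.*

*Proof.* Put $y_0=-\theta$ and $T=\sum_{j=0}^ny_jE_j$, so that $K:=P(W_x\le\theta)=P(T\le0)$. For $-1/c<\lambda<1/\theta$, let $\psi(w)=e^{-\lambda w}\mathbf 1_{\{w\le0\}}$. Exponential tilting gives

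$$H(\lambda):=(1-\lambda\theta)M(\lambda)\,\mathrm E\psi(T)=P\left(\sum_{j=0}^n\frac{y_jE_j}{1+\lambda y_j}\le0\right).$$

Thus $H(0)=K$. The last expression tends to $0$ as $\lambda\downarrow-1/c$ and to $1$ as $\lambda\uparrow1/\theta$.

Let $E'$ be another independent standard exponential variable, and let $d_j$ be the continuous density of $T+y_jE'$. Size biasing gives $\mathrm E[E_j\psi(T)]=\int\psi\,d_j$, and the density of $T$ is $d_j+y_jd_j'$. Integrating by parts,

$$\mathrm E\psi(T)=(1+\lambda y_j)\,\mathrm E[E_j\psi(T)]+y_jd_j(0).$$

The boundary term at $-\infty$ vanishes because $\lambda<1/\theta$. Consequently

$$H'(\lambda)=(1-\lambda\theta)M(\lambda)\sum_{j=0}^ny_j\left(\frac{\mathrm E\psi(T)}{1+\lambda y_j}-\mathrm E[E_j\psi(T)]\right)=M(\lambda)\,\omega(\lambda),$$

where

$$\omega(\lambda)=\sum_{j=0}^ny_j^2\,d_j(0)\,\frac{1-\lambda\theta}{1+\lambda y_j}.$$

Since $y_j\ge-\theta$, the function $\omega$ is nonincreasing. Integrating $H'$ on each side of zero gives $K\ge\omega(0)I_-$ and $1-K\le\omega(0)I_+$. Hence $(1-K)I_-\le KI_+$. □

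**Lemma 3.** *If $S>0$ and $I_+\ge9I_-$, then*

$$\int_0^{1/\theta}\lambda^2M(\lambda)\,d\lambda\ge\frac{27}{4e}\cdot\frac{I_+}{(S+b)^2}.$$

*Proof.* For $0<\lambda<1/\theta$, put $u=\lambda/(1+b\lambda)<1/c$. Then

$$\frac{d}{dy}\log\frac{1+\lambda y}{1-uy}=\frac{\lambda+u}{1+\lambda u\,y(b-y)}.$$

This derivative is at most $\lambda+u$ on $[0,b]$ and at least $\lambda+u$ on $[-\theta,0]$. The logarithm is therefore at most $(\lambda+u)y$ on $[-\theta,b]$, and so $M(\lambda)\le e^{2\lambda S}M(-u)$. Since $du/d\lambda=(1+b\lambda)^{-2}\ge e^{-2b\lambda}$, we obtain

$$\int_0^{1/\theta}e^{-2(S+b)\lambda}M(\lambda)\,d\lambda\le I_-\le I_+/9.\tag{7}$$

Let $\Lambda$ have density $M/I_+$ on $[0,1/\theta]$, and put $\xi=(S+b)\Lambda$. Each factor $(1+\lambda y_i)e^{-\lambda y_i}$ is nonincreasing for $\lambda\ge0$. So the density of $\xi$ at $w$, multiplied by $e^{-w}$, is nonincreasing. This density is therefore a mixture, over a random $\ell>0$, of the densities $e^w/(e^\ell-1)$ on $[0,\ell]$. Direct integration gives

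$$\mathrm E[e^{-2\xi}\mid\ell]=e^{-\ell},\qquad \mathrm E[\xi^2\mid\ell]=2+(\ell-2)h(\ell),\qquad h(\ell)=\frac{\ell}{1-e^{-\ell}}.$$

By Eq. (7) and Jensen's inequality, $\mathrm E\ell\ge\log9$.

The function $h$ is positive, increasing and convex. Hence $(\ell-2)h(\ell)\ge(\ell-2)h(\max\{\ell,2\})$, and the right side is increasing and convex in $\ell$. A second use of Jensen's inequality yields

$$\mathrm E\xi^2\ge2+\frac98(\log9-2)\log9>2.487>\frac{27}{4e}.\qquad\square$$

From now until the end of the proof of Theorem 3, take

$$\theta=\frac{np+2}{n+2},\qquad m_i=p_i-\theta,\qquad v=\sum_{i=1}^nm_i^2.$$

We assume that $p<1$ and that every $p_i>0$; these assumptions are removed below. The choice of $\theta$ gives

$$\sum_{i=1}^nm_i=-2b,\qquad\sum_{i=1}^n(x_i-p_i)=S+2b.\tag{8}$$

When $S>0$, put

$$A=1+\frac{v+2b^2}{(S+b)^2}.$$

The variance of the means enters through $v$. The next two lemmas show that the same factor $A$ occurs once as a gain and once as a loss.

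**Lemma 4.** *Let $Q(\lambda)=\prod_j(1+\lambda m_j)$ and*

$$f_i(x)=\int_0^{1/\theta}\frac{M_i(\lambda)}{Q(\lambda)(1+\lambda m_i)}\,d\lambda .$$

*Then $f_i$ is bounded and does not depend on $x_i$, and $\sum_i(x_i-p_i)f_i(x)\ge-1$. If $\alpha\le1/10$ and $x\in R$, then $f_i(x)\ge AI_+$.*

*Proof.* The denominators are bounded away from zero because every $p_j>0$. Differentiating $M/Q$ factor by factor shows that

$$\sum_{i=1}^n(x_i-p_i)f_i(x)=\frac{M(1/\theta)}{Q(1/\theta)}-1\ge-1.$$

Put $r=b\lambda$. Lemma 1 with $B=1+r$, together with Eq. (8), gives

$$\frac1{Q(\lambda)}\ge e^{2r}\left(1+\frac{v\lambda^2}{2(1+r)}\right).$$

Since $y_i,m_i\le b$, it follows that

$$f_i(x)\ge\int_0^{1/\theta}M(\lambda)\left(\frac{e^{2r}}{(1+r)^2}+\frac{v\lambda^2}{2}\cdot\frac{e^{2r}}{(1+r)^3}\right)d\lambda .$$

The minimum of $e^{2r}(1+r)^{-3}$ over $r\ge0$ is $8e/27$. The derivative of $e^{2r}(1+r)^{-2}$ is $2re^{2r}(1+r)^{-3}$, so $e^{2r}(1+r)^{-2}\ge1+(8e/27)r^2$. Therefore

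$$f_i(x)\ge I_++\frac{4e}{27}(v+2b^2)\int_0^{1/\theta}\lambda^2M(\lambda)\,d\lambda .$$

On $R$ we have $I_+\ge9I_-$, and Lemma 3 completes the proof. □

For $S>0$ and $0\le u\le1/c$, let $N(u)=\max_jM_j(-u)$. This product omits a largest observation, so

$$M(-u)=(1-cu)N(u).$$

Also let $\kappa_i(u)=1+um_i$ if $m_i\ge0$, and $\kappa_i(u)=1/(1-um_i)$ if $m_i<0$. In both cases $0<\kappa_i(u)\le1+bu$.

**Lemma 5.** *On the set $\{S>0\}$, define*

$$g_i(x)=\int_0^{1/c}e^{-2bu}\left(\kappa_i(u)M_i(-u)+\frac{v\,uN(u)}{S+2b}\right)du.\tag{9}$$

*Then $g_i$ is nonincreasing in $x_i$, $\ \sum_i(x_i-p_i)g_i(x)\ge1$, and $0\le g_i(x)\le AI_-$.*

*Proof.* Increasing $x_i$ cannot enlarge the interval of integration. On the new interval it leaves $M_i$ unchanged and does not increase $N$. It also increases $S$. Since the integrand is nonnegative, $g_i$ is nonincreasing in $x_i$.

For the second assertion, use the identity

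$$(y_i-m_i)\kappa_i(u)=y_i-m_i(1-uy_i)-um_i^2\times\begin{cases}1,&m_i\ge0,\\[2pt] \dfrac{1-uy_i}{1-um_i},&m_i<0.\end{cases}$$

Multiply by $M_i(-u)$ and sum over $i$. Both $M_i(-u)$ and $M(-u)$ are at most $N(u)$, so

$$\sum_{i=1}^n(x_i-p_i)\kappa_i(u)M_i(-u)\ge M'(-u)+2bM(-u)-v\,uN(u).$$

By Eq. (8), the second term of Eq. (9) cancels the last term here. Since $M(-1/c)=0$,

$$\sum_{i=1}^n(x_i-p_i)g_i(x)\ge\Big[-e^{-2bu}M(-u)\Big]_0^{1/c}=1.$$

It remains to prove the upper bound. All integrals in $u$ below are over $[0,1/c]$, and $r=cu$. We use the fact that

$$N(u)e^{(S-c)u}\ \text{ is nonincreasing in }u,\tag{10}$$

because it is a product of nonnegative nonincreasing factors $(1-uy_j)e^{uy_j}$. There are three estimates.

**1.** We claim that

$$J:=\int N(u)e^{-2r}\,du\le I_-.\tag{11}$$

Indeed,

$$I_--J=\int N(u)e^{-r}\big[(1-r)e^r-e^{-r}\big]\,du.$$

The weight $N(u)e^{-r}$ is nonincreasing by Eq. (10). The bracket has the sign of the concave function $1-r-e^{-2r}$, so it changes sign once on $(0,1)$, from positive to negative. Its integral over $0\le r\le1$ is $e+e^{-1}-3>0$. This proves Eq. (11).

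**2.** By Eq. (10) and $c\le b$, the function $e^{-2bu}N(u)e^{(S+b)u}$ is nonincreasing. The distribution with density proportional to $e^{-2bu}N(u)$ is thus stochastically smaller than the exponential distribution of rate $S+b$. Hence

$$\frac{v}{S+2b}\int ue^{-2bu}N(u)\,du\le\frac{vJ}{(S+2b)(S+b)}\le\frac{v}{(S+b)^2}\,I_-.\tag{12}$$

**3.** The function $(1+w)e^{-2w}$ decreases for $w\ge0$. Also, for $0\le r\le1$,

$$1+r-(1-r)e^{2r}=\sum_{k\ge3}\frac{2^{k-1}(k-2)}{k!}\,r^k\le2r^3,$$

since the coefficients sum to $2$. Therefore

$$\int e^{-2bu}\kappa_i(u)M_i(-u)\,du\le\int N(u)(1+r)e^{-2r}\,du\le I_-+2\int r^3N(u)e^{-2r}\,du.\tag{13}$$

Put $a=(S+c)/c$. By Eq. (10), under the density $N(u)e^{-2r}/J$ the variable $r$ is stochastically smaller than an exponential variable of rate $a$ conditioned to lie in $[0,1]$. Thus

$$\frac1J\int r^3N(u)e^{-2r}\,du\le\frac{\int_0^aw^3e^{-w}\,dw}{a^3(1-e^{-a})}\le\frac1{a^2}.\tag{14}$$

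The last inequality is equivalent to $(6-a)e^a\le6+5a+3a^2+a^3$. For $a\ge5$, the left side is at most $e^5$ and the right side is at least $231$. For $a\le5$, the power series gives

$$(6-a)e^a\le6+5a+2a^2+\frac{a^3}2+\frac{a^4}{12}+\frac{a^5}{120},$$

and the last two terms sum to at most $5a^3/8\le a^2+a^3/2$. This proves Eq. (14).

Since $1/a\le b/(S+b)$, Eqs. (11) and (14) bound the right side of Eq. (13) by $I_-\big(1+2b^2/(S+b)^2\big)$. Adding Eq. (12) gives $g_i\le AI_-$. □

*Proof.* **[Proof of Theorem 2]** If $p=1$, the events in Eqs. (3) and (4) are empty. Both events are strict inequalities between continuous functions of $(X,p)$. By replacing $X_i$ with $\varepsilon+(1-\varepsilon)X_i$ and applying Fatou's lemma as $\varepsilon\downarrow0$, we may assume in both theorems that every $p_i>0$.

Define

$$F_i(x)=\begin{cases}\alpha f_i(x),&x\notin R,\\ (1-\alpha)g_i(x),&x\in R.\end{cases}$$

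Lemmas 4 and 5 give Eq. (5). On $R$ they also give

$$(1-\alpha)g_i\le(1-\alpha)AI_-\le\alpha AI_+\le\alpha f_i.\tag{15}$$

In particular, $F_i$ is bounded.

Now increase $x_i$ with the other coordinates fixed. The function $F_i$ is constant until $x$ enters the increasing set $R$. By Eq. (15) it cannot jump upward on entry, and afterwards it is nonincreasing.

Let $X^{(i)}$ denote $X$ with its $i$th coordinate replaced by $p_i$. Monotonicity and independence give

$$\mathrm E[(X_i-p_i)F_i(X)]\le\mathrm E[(X_i-p_i)F_i(X^{(i)})]=0.\tag{16}$$

Taking expectations in Eq. (5), we conclude that

$$P(X\in R)\le\alpha.\tag{17}$$

The event in Eq. (3) is $\{G_\alpha(X)>\theta\}$. If $G_\alpha(x)>\theta$, then $P(W_x\le\theta)<\alpha$. The variable $W_x$ is a linear function of a uniform point in a simplex, so Grünbaum's inequality [6] gives $P(W_x\le\mathrm EW_x)\ge1/e$. Hence $\theta<\mathrm EW_x=n\bar x/(n+1)$, and so $S>0$. Lemma 2 now shows that $x\in R$, and Eq. (17) proves the theorem. □

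*Proof.* **[Proof of Theorem 3]** Let $\alpha=1-\Phi(z)$. By Eq. (17), it suffices to show that every $x$ in the event of Eq. (4) belongs to $R$.

Put $\eta=z/\sqrt n$ and $k_0=1+z^2/2$. Since $\theta-p\le2/n$, such an $x$ satisfies

$$S\ge\frac{k_0}{1-\eta}+z\sqrt{\frac{n\hat s^2+1}{1-\eta^2}}.$$

It follows that

$$(S-k_0)^2-\eta^2S^2=(1-\eta^2)\left(S-\frac{k_0}{1-\eta}\right)\left(S-\frac{k_0}{1+\eta}\right)\ge z^2(n\hat s^2+1).$$

With $V=\sum_iy_i^2=n\hat s^2+S^2/n$, this becomes

$$S\ge1+z\sqrt{V+1}+z^2/2.\tag{18}$$

The function $(\log(1+w)-w)/w^2$ is increasing on $(-1,\infty)$, and $y_i\ge-1$. Hence $M(\lambda)\ge(1-\lambda)^Ve^{\lambda(S+V)}$ for $0\le\lambda<1$, and the reverse inequality holds for $-1/c<\lambda\le0$. Writing $\Gamma_k$ for a gamma variable with shape $k$ and scale $1$, we obtain

$$\frac{I_-}{I_-+I_+}\le\frac{\int_{-\infty}^0(1-\lambda)^Ve^{\lambda(S+V)}\,d\lambda}{\int_{-\infty}^1(1-\lambda)^Ve^{\lambda(S+V)}\,d\lambda}=P(\Gamma_{V+1}\ge S+V).\tag{19}$$

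An inequality of Harremoës and Tusnády [7, Theorem 4] states that, for $w\ge k>0$,

$$P(\Gamma_k\ge w)\le1-\Phi\Big(\sqrt{2\big(w-k-k\log(w/k)\big)}\Big).$$

At $w=k+z\sqrt k+z^2/2$ we have $\log(w/k)\le z/\sqrt k$, so the right side is at most $1-\Phi(z)$. Taking $k=V+1$ and using Eq. (18), we see that the probability in Eq. (19) is at most $\alpha$. Thus $x\in R$. □

The next result determines the order of the correction and the levels at which it is available.

**Theorem 4.** *Consider the assertion that*

$$P\big(G_\alpha(X)>p+C/n\big)\le\alpha\tag{20}$$

*for all $n$ and all independent $[0,1]$-valued $X_1,\dots,X_n$.*

1. *It holds with one absolute constant $C$ for all $0<\alpha\le1/2$.*
2. *For every $0<\alpha<1$, it fails if $C<-\log(1-\alpha)-\alpha$. In particular, it fails for $C=0$.*
3. *For $1/2<\alpha<1$, it fails for every $C$.*

*Proof.* For part 2, choose $\gamma\in(\alpha,1)$ with $\gamma+C<-\log(1-\alpha)$. Let $X_1$ be Bernoulli$(\gamma)$ and let the other variables be zero; this example is familiar from [11]. When $X_1=1$,

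$$nG_\alpha(X)=n\big(1-(1-\alpha)^{1/n}\big)\longrightarrow-\log(1-\alpha).$$

For large $n$, the probability in Eq. (20) is therefore at least $\gamma$.

For part 3, let half of the variables be identically $0$ and half identically $1$. Then $W_X$ has the Beta$(n/2,n/2+1)$ distribution, and $\sqrt n\,(G_\alpha(X)-p)\to\Phi^{-1}(\alpha)/2>0$.

For part 1, Theorem 2 leaves only $1/10\le\alpha\le1/2$. Here $z=\Phi^{-1}(1-\alpha)\in[0,1.3]$, and normal approximation suffices. Put $\theta=p+C/n$, which we may assume is less than $1$. Let $Y_i=X_i-\theta$, $S=\sum_iY_i$ and $V=1+\sum_iY_i^2$.

Given $X$, the variable $T$ of Lemma 2 has mean $S-\theta$ and standard deviation $\rho$, where $|\rho-\sqrt V|\le1$. If $G_\alpha(X)>\theta$, then $P(T\le0\mid X)<\alpha$. When $\rho\ge30$, the Berry–Esseen theorem gives $\Phi(-(S-\theta)/\rho)\le\alpha+3/\rho$, and $\Phi^{-1}$ is Lipschitz on $[0.1,0.6]$. When $\rho<30$, Cantelli's inequality gives $S-\theta\ge-\rho$. In both cases,

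$$S\ge z\sqrt V-C_1\tag{21}$$

for an absolute constant $C_1$.

Let $B^2=\mathrm EV\ge1$. Both $\operatorname{Var}S$ and $\operatorname{Var}V$ are at most $B^2$. Moreover,

$$\sqrt V\ge B+\frac{V-B^2}{2B}-\Delta,\qquad\Delta=\frac{(V-B^2)^2}{2B^3},\qquad\mathrm E\Delta\le\frac1{2B}.$$

The variable $U=S+C-z(V-B^2)/(2B)$ is a sum of independent centered terms bounded by $2$ in absolute value. Its standard deviation $\tau$ is at most $B+1\le2B$. For large $C$, Eq. (21) implies that $U\ge z\tau+C/2$ or $\Delta>C/4$. The probability in Eq. (20) is therefore at most

$$P(U\ge z\tau+C/2)+\frac2{CB}.$$

If $\tau\le C/10$, Chebyshev's inequality bounds this by $1/25+2/C$. If $\tau>C/10$, the Berry–Esseen theorem bounds it by

$$1-\Phi\left(z+\frac C{2\tau}\right)+\frac{2+4/C}{\tau}\le\alpha-\frac{C\,\Phi'(7)}{2\tau}+\frac{2+4/C}{\tau}.$$

Both bounds are at most $\alpha$ when $C$ is a sufficiently large absolute constant. □

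**Remark 1.** In Theorems 2 and 3, independence is used only in Eq. (16). These theorems therefore hold whenever $\mathrm E[X_i\mid X_j,\ j\ne i]=p_i$ for every $i$.

**Remark 2.** Applying the results to $1-X_i$ gives upper bounds, and hence two-sided intervals with coverage at least $1-2\alpha$. At a fixed level $\alpha\le1/10$, the interval from Theorem 2 has the same first-order width as Gaffke's interval. By [13], that width is asymptotically efficient even among intervals required to be valid only under i.i.d. sampling.

**Remark 3.** Prior information about the means can be used without being correct. Fix any guesses $a_i\in[0,1]$ and apply Theorem 3 to $(1+X_i-a_i)/2$. The resulting bound for $p$ is valid for all guesses, and its leading term contains the sample variance of the residuals $X_i-a_i$.

## 3 Numerical Comparisons

Table 1 lists the distance from $\bar X$ to three lower confidence bounds that are valid for unequal means, at $\bar X=1/2$ and $\alpha=0.025$. The first inverts Eq. (1). The second is the Maurer–Pontil margin [12],

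$$\hat s\sqrt{\frac{2\log(2/\alpha)}{n-1}}+\frac{7\log(2/\alpha)}{3(n-1)}.$$

The third is the margin in Eq. (4). The last column gives the normal-theory margin, which has no finite-sample guarantee. All entries are evaluations of these formulas.

| $n$ | $\hat s$ | Hoeffding | Maurer–Pontil | Theorem 3 | $z\hat s/\sqrt n$ |
|---|---|---|---|---|---|
| 100 | 0.1 | 0.1333 | 0.1330 | 0.0895 | 0.0196 |
| 100 | 0.5 | 0.1333 | 0.2520 | 0.1631 | 0.0980 |
| 1000 | 0.1 | 0.0429 | 0.0196 | 0.0118 | 0.0062 |
| 1000 | 0.5 | 0.0429 | 0.0571 | 0.0364 | 0.0310 |
| 10000 | 0.1 | 0.0136 | 0.0040 | 0.0025 | 0.0020 |
| 10000 | 0.5 | 0.0136 | 0.0158 | 0.0103 | 0.0098 |

**Table 1.** Margins of one-sided 97.5% confidence bounds for $p$.

For fixed $\hat s>0$, the ratio of the margin in Theorem 3 to the last column tends to $1$. The corresponding limits are about $1.51$ for Maurer–Pontil and $0.69/\hat s$ for Hoeffding. The closed form can be worse than Hoeffding's bound in small samples, as the second row shows. In that row the sample consists of 50 zeros and 50 ones, and Theorem 2 gives a margin of about $0.114$.

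As an application, consider an experiment with $n$ matched pairs, fixed potential outcomes in $[0,1]$, and an independent fair treatment assignment within each pair. The observed differences $D_i$ are independent. Their means generally differ, and the average of these means is the sample average treatment effect. Applied to $(1+D_i)/2$, Theorem 3 gives a finite-sample confidence interval for this effect, with no assumption that the effect is constant. At a fixed level $\alpha\le1/10$, its margin exceeds the usual large-sample paired margin by $O(1/n)$, uniformly over all outcomes.

## 4 Conclusions

For independent $[0,1]$-valued observations and error levels up to $1/10$, Gaffke's bound lowered by $2/n$ is valid for the average of arbitrary means. Thus Hoeffding's assumptions alone permit finite-sample bounds with the sample variance and the exact normal quantile in the leading term. The variance of the means need not be known, because the gain supplied by the refined arithmetic-geometric mean inequality cancels the loss in Eq. (15).

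Theorem 4 shows that the order $1/n$ and the range $\alpha\le1/2$ are best possible. We have not determined the smallest constant in the correction, and for $1/10<\alpha\le1/2$ we have not computed an explicit one.
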